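# Depth Separations for Input-Gated Cells in Two-Dimensional Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-dimensional recurrent layer can be made stable by taking convex combinations of previous states, and parallel by computing its gates from the layer below alone. We prove that doing both can cost a polynomial factor in depth. We consider networks on $n\times n$ images built from convolutions, resampling, nonlinear recurrences along rows or columns, and input-gated linear two-dimensional layers whose absolute path weights sum to at most $2^b$ between any two states. They have depth $L$, $m$ channels (doubling with each subsampling) and $O(b)$-bit features, where $b\ge\log_2 n$. The states of the linear layers are passed on with stochastic rounding.

Unless $L^2mb^7=\Omega(n)$, such a network does essentially no better than guessing, on a suitable distribution, at predicting an output bit of one layer of two Leaky cells with recurrent connections. For polylogarithmic $b$ this is tight up to polylogarithmic factors. Unless $L^4mb^{15}=\Omega(n)$, the network cannot approximate one linear layer with orthogonal $2\times2$ gates, whose gradient does not explode either. Both bounds are unconditional. They rest on a sampling scheme that evaluates each admitted linear layer in $O(b^3)$ rounds of communication across the borders of image blocks.

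## 1 Introduction

Multidimensional recurrent neural networks (MDRNNs; Graves et al., 2007) pass a state from every pixel to its right and lower neighbours. Leifert et al. (2016) observed that the gradient of their LSTM cell can explode, because exponentially many paths join two pixels. They asked that the truncated gradient stay in $[0,1]$, a property called *not exploding gradient* (NEG), and obtained it by convex combinations. Later architectures simplify the layer in one of two ways. Some replace it by convolutions and one-dimensional recurrences. Others keep a stable two-dimensional recurrence, but let the gates depend only on the layer below. In both cases one hopes that a few more layers will make up for the loss.

In this paper we show that polynomially many more layers can be necessary, even when all these layer types are combined. Let $L$ be the depth and $m$ the width of such a network, and let the precision be polylogarithmic in the image side $n$. Up to polylogarithmic factors, we prove the following in the model of Section 3.

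- Reproducing the output signs of one layer of two Leaky cells *with recurrent connections* takes depth $\sqrt{n/m}$, and this depth suffices.
- Approximating one input-gated linear layer *with orthogonal gates* takes depth at least $(n/m)^{1/4}$.

The gradient of the second layer lies in $[-1,1]$. So the lower end point of the interval in the NEG property is a real restriction. The hard images are constructed for the proofs, and the networks we bound do not contain global attention.

Section 2 recalls the Leaky cell and earlier results, and Section 3 defines the networks. In Section 4 we show that a linear layer with the NEG property can be evaluated in few rounds by players who each see one block of the image and send short messages. Sections 5 and 6 derive the two separations from this. The proofs are in Appendix A, and the lower bounds for matrix chains that they use are in Appendix B.

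## 2 Previous Work

### 2.1 The Leaky Cell

Let $p_1^-$ and $p_2^-$ be the left and upper neighbours of a pixel $p$. The Leaky cell of Leifert et al. (2016) computes

$$
s^{p}=(1-y_\phi^p)\,y_{in}^p+y_\phi^p\sum_{d=1}^2\frac{y_{\lambda,d}^p}{y_{\lambda,1}^p+y_{\lambda,2}^p}\,s^{p_d^-},\qquad y^p=y_\omega^p\tanh(s^p). \tag{1}
$$

The input unit $y_{in}$ has activation function $\tanh$. The forget gate $y_\phi$, the lambda gates $y_{\lambda,d}$ and the output gate $y_\omega$ are logistic. The net input of each unit is an affine function of the features below $p$ and of the outputs of the layer at $p_1^-$ and $p_2^-$. The weights on these outputs are the *recurrent connections*. The truncated gradient ignores them, and for (1) it lies in $[0,1]$.

### 2.2 Removing the Recurrent Connections

Puigcerver (2017) asked whether multidimensional recurrent layers are necessary, and obtained competitive handwriting recognition with convolutions and one-dimensional LSTMs. Moysset and Messina (2019) found that two-dimensional layers still help on harder data. Both studies are empirical.

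A cell without recurrent connections is called *input-gated*. Equation (1) is then linear in the states, and the truncated gradient is exact. Spatial propagation networks (Liu et al., 2017) and pLSTM (Pöppel et al., 2025) are input-gated and linear. They are stabilised by bounding sums of absolute gate values or by allowing only one path between two states.

### 2.3 Lower Bounds and Tools

For sequences, Merrill et al. (2024, 2026) separate linear from nonlinear RNNs under complexity assumptions. Grazzi et al. (2025) show that at fixed precision linear RNNs with positive eigenvalues cannot compute parity. Unconditional depth bounds come from pointer chasing (Nisan and Wigderson, 1993); see Sanford et al. (2024) and Zubić et al. (2026). For linear recurrences this method replaces a segment of the sequence by its small transfer matrix. In two dimensions that step fails, because the transfer matrix of a block has at least as many entries as the block has pixels. We know of no earlier depth bound that covers gated two-dimensional layers.

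Our replacement for that step draws on known ideas. Correcting a residual by sampling goes back to Halton (1962), and variance bounds along a Markov chain are used by Sidford et al. (2018). Lemma 5 is an elementary acyclic counterpart of the sparse preconditioners of Cohen et al. (2017). The scaling in Lemma 6 follows Ahmadinejad et al. (2019).

The min-entropy induction in Proposition 13 is due to Langberg et al. (2020), who treat matrix chains over $\mathbb F_2$ on a line network. We adapt it to broadcast rounds and one output bit. To our knowledge the bound for orthogonal chains in Proposition 14 is new.

## 3 Layers and Their Properties

Throughout, $n\ge2$ is a power of two. The *width* $m\le n$ and the *precision* $b\ge\log_2 n$ are positive integers. We write $\|\cdot\|$ for the maximum norm and its operator norm. A matrix is *acyclic* if some ordering of its indices makes it strictly lower triangular.

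**Definition 1 (Feature map).** A *word* is an integer multiple of $2^{-b}$ of modulus at most $2^{5b}$. The *sites of level $j$* are the closed squares of side $2^j$ in the dyadic subdivision of the image, so pixels have level $0$. Two sites *touch* if they have a common point. A *feature map of level $j$* holds $m2^j$ words at each site of level $j$.

**Definition 2 (Network).** A *network of depth $L$* encodes each pixel by $m$ words and then applies $L$ layers. Each layer produces a feature map of some level $j$. The *context* of a site consists of its position and of the values of all earlier feature maps at the touching sites of levels $j-1$, $j$ and $j+1$. There are three types of layer.

- In a *local layer*, the output at a site is an arbitrary function of its context.
- A *scan layer* runs along all rows or all columns of sites. The output at a site is an arbitrary function of its context and of the output at the preceding site.
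- In a *linear NEG layer*, each site has $m2^j$ real states, and the vector of all states solves
$$s=Ps+u.$$
The row of $P$ and the entry of $u$ belonging to a state are arbitrary functions of the context of its site. For the values that occur we require:
  1. $P_{vw}\ne0$ only if the sites of $v$ and $w$ touch, or both lie on the margin of the image;
  2. $P$ is acyclic;
  3. all entries of $u$ and of $(I-|P|)^{-1}$ have modulus at most $2^b$, where $|P|$ is taken entrywise.

  The layer outputs the words $2^{-b}\lfloor2^bs_v+\xi_v\rfloor$, with independent $\xi_v$ uniform on $[0,1)$.

The last feature map has level $0$. Its first word at a pixel is the *answer* at that pixel.

A layer has at most $mn^2\le2^{3b}$ states, so the rounded states are indeed words. A network that tolerates all errors of size $2^{-b}$ in these outputs also works with this stochastic rounding.

**Remark 3 (Examples).** Local layers include pointwise networks, $3\times3$ convolutions, pooling, upsampling and skip connections. Scan layers include finite-precision LSTMs along rows or columns.

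The entry $(v,w)$ of $(I-P)^{-1}$ is the gradient $\partial s_v/\partial s_w$, which is the total weight of the paths from $w$ to $v$. For $P\ge0$, condition 3 only asks that this gradient lie in $[0,2^b]$, a weak form of NEG. The bound on $(I-|P|)^{-1}$ also holds if all row sums, or all column sums, of $|P|$ are at most one. It holds as well if paths are unique and the gates lie in $[-1,1]$.

This covers the input-gated Stable, Leaky and LeakyLP cells of Leifert et al., with the output function moved to a local layer. It also covers spatial propagation networks, both modes of pLSTM, and diagonal linear recurrences with gates in $[-1,1]$ in raster or snake order.

## 4 Reducing a Network to the Borders of Its Blocks

**Definition 4 (Protocol).** Each of $T$ players holds a private input, and all share randomness. In each round all players simultaneously write messages of prescribed lengths on a blackboard. A message may depend on the player's input, the shared randomness and the earlier rounds. An *$(R,C)$-protocol* has at most $R$ rounds, and each player writes at most $C$ bits in total.

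In the next two lemmas, $P\ge0$ is an acyclic $N\times N$ matrix. Each row of $(P,u)$ is known either to everybody or to one player, and no player has more than $q$ private rows. Let $\Lambda\ge\max\{2,N,\|u\|\}$. A protocol *solves the system* if, with probability at least $1-1/\Lambda$, it ends with a commonly known $x$ such that $\|x-(I-P)^{-1}u\|\le1/\Lambda$.

**Lemma 5 (Convex gates).** *If all row sums of $P$ are at most one, the system can be solved in $O(\log\Lambda)$ rounds, with $O(q\log\Lambda)$ bits per player and round.*

*Proof.* See A.1.

A round consists of the current residual and twelve random predecessors for each row. This halves the expected squared error in a suitable norm, however long the paths are. A change of scale extends the result to all nonnegative gates with bounded gradient.

**Lemma 6 (Bounded gradient).** *If $\|(I-P)^{-1}\|\le\Lambda$, the system can be solved in $O(\log^3\Lambda)$ rounds, with $O(q\log\Lambda)$ bits per player and round.*

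*Proof.* See A.2.

**Definition 7 (Staircase).** Let $k$ be a power of two, let $T\ge2$ be even, and let $2Tk\le n$. Index the sites of side $k$ by row and column, starting from $1$. The *blocks* $B_1,\dots,B_T$ are the sites
$$(2,2),\ (3,2),\ (3,3),\ (4,3),\ (4,4),\ \dots$$
Player $i$ knows the pixels of $B_i$. All other pixels are known to everybody.

**Theorem 8 (Simulation of a network).** *There is an absolute integer constant $c_1$ such that every network of depth $L\ge1$ is simulated on a staircase by a $(c_1Lb^3,\ c_1Lmkb^4)$-protocol. The rounding variables of the network are part of the shared randomness. For every image, with probability at least $1-L2^{-4b}$, all players learn the answers of the network at the border pixels of all blocks.*

*Proof.* See A.3.

Neither bound depends on $T$. Up to powers of $b$, a linear NEG layer costs one round, although its paths may cross every block.

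## 5 Restoring the Recurrent Connections

We use images over the alphabet $\{\mathsf 0,\mathsf 1,\mathsf C,\mathsf H,\mathsf V\}$. An image is *admissible* if its first row and first column contain only $\mathsf 0$ and $\mathsf 1$. Each pixel gets two bits $(h^p,v^p)$. With $h=h^{p_1^-}$ and $v=v^{p_2^-}$ they are defined by

| pixel | $\mathsf 0$ | $\mathsf 1$ | $\mathsf C$ | $\mathsf H$ | $\mathsf V$ |
|---|---|---|---|---|---|
| $(h^p,v^p)$ | $(0,0)$ | $(1,1)$ | $(h,v)$ | $(h\oplus v,\,v)$ | $(h,\,v\oplus h)$ |

**Lemma 9 (Two Leaky cells suffice).** *There is one layer of two Leaky cells, with recurrent connections and weights of size $O(\log n)$, whose outputs on every admissible one-hot encoded image have modulus at least $1/2$ and signs $2h^p-1$ and $2v^p-1$.*

*Proof.* See A.4.

**Theorem 10 (Cost of removing the recurrent connections).** *There is an absolute constant $c>0$ with the following properties.*

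*(a) If $L^2mb^7\le cn$, there are a distribution on admissible images and a pixel $p$, depending only on $n$, $L$ and $b$, such that every network of depth $L$, width $m$ and precision $b$ answers $h^p$ at $p$ with probability at most $\frac12+n^{-2}$.*

*(b) A network of $O(\sqrt{n/m}\,\log n)$ local layers answers $h^p$ at every pixel of every admissible image.*

*Proof.* See A.5.

For polylogarithmic $b$, the optimal depth is therefore $\sqrt{n/m}$ up to polylogarithmic factors. Part (b) uses the freedom to apply large functions at coarse sites, but it uses no recurrence. In the worst case, scans and linear NEG layers thus save at most a polylogarithmic factor in imitating this Leaky layer.

## 6 Allowing Rotations

One may suspect that Theorem 10 is caused by linearity alone. We now show that linear NEG layers are also much weaker than another stable linear cell.

**Definition 11 (Rotation cell).** Each pixel specifies an orthogonal $2\times2$ matrix $O^p$ and a vector $u^p\in\mathbb R^2$. The cell has two real states, which are zero outside the image and satisfy

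$$
\begin{pmatrix}h^p\\v^p\end{pmatrix}=O^p\begin{pmatrix}h^{p_1^-}\\v^{p_2^-}\end{pmatrix}+u^p .
$$

The linear map from one antidiagonal to the next does not increase the Euclidean norm. So every gradient lies in $[-1,1]$, for all gates. For the same reason, rounding the gates to $O(\log n)$ bits changes the states only by an inverse polynomial multiple of the size of the inputs. However, condition 3 of Definition 2 can fail by an exponential factor, because the gradient is kept bounded by cancellation between paths.

**Theorem 12 (Cost of excluding cancellation).** *There is an absolute constant $c>0$ with the following property. If $L^4mb^{15}\le cn$, there are a distribution on images for the rotation cell and a nonempty set $S$ of pixels, depending only on $n$, $L$ and $b$, such that*
$$\mathbb E\sum_{p\in S}(h^p)^2=|S|,$$
*while the answers $a^p$ of every network of depth $L$, width $m$ and precision $b$ satisfy*
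$$\mathbb E\sum_{p\in S}(a^p-h^p)^2\ge0.99\,|S| .$$

*Proof.* See A.6.

Such a network improves on the constant answer $0$ by at most one percent.

## 7 Conclusion

We studied deep networks that combine convolutions, row and column scans, and input-gated linear cells with bounded absolute path sums. Each such layer reduces to a few rounds of communication across block borders. At polylogarithmic width and precision, these networks therefore need polynomial depth to imitate one Leaky layer with recurrent connections, or one layer of rotation cells. The second result suggests orthogonal gates as a way to keep stability and linearity while escaping this limit.

Two questions remain open. We do not know whether the exponent $4$ in Theorem 12 can be lowered to $2$. We also do not know whether Theorem 10(a) survives when the network may contain rotation cells.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

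Add an index $\dagger$ with $P_{v\dagger}=1-\sum_wP_{vw}$, and give every vector the value $0$ there. Each row is now a probability distribution. Since a walk visits no index twice, $\|(I-P)^{-1}\|\le N$. The same holds for every nonnegative acyclic matrix with row sums at most one.

**The norm.** Put $\pi^\top=\mathbf 1^\top(I-P)^{-1}$, so that $\sum_v\pi_v\le N^2$. Define a Euclidean norm by

$$
\|e\|_*^2=\sum_ve_v^2+\sum_v\pi_v\sum_wP_{vw}(e_v-e_w)^2,
$$

where $w$ also runs over $\dagger$. Then $\|e\|\le\|e\|_*\le3N\|e\|$. Expanding the square and using $\pi^\top P=\pi^\top-\mathbf 1^\top$ gives

$$
\|e\|_*^2=2\sum_v\pi_v\,e_v\,\big((I-P)e\big)_v. \tag{2}
$$

**One round.** Start with $x=0$. For each row $v$, its owner writes the residual $(u+Px-x)_v$, rounded with error at most $\delta$. The owner also writes twelve fresh independent samples from the row. Public rows need no messages.

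Let $\hat r$ be the rounded residual and $\tilde P$ the matrix of sample frequencies. Everybody replaces $x$ by $x+(I-\tilde P)^{-1}\hat r$. Before the round, let $e=(I-P)^{-1}u-x$ be the error. The exact residual is $(I-P)e$. So the new error is $f+\zeta$, where

$$
f=(I-\tilde P)^{-1}(P-\tilde P)e,\qquad \|\zeta\|\le N\delta .
$$

**Contraction.** Fix $e$, and put $g=f-e$ and $d=(I-P)f$. The definition of $f$ gives $d=(\tilde P-P)g$.

Order the indices so that $P$ is strictly lower triangular, and condition on the samples of all rows before $v$. This fixes $f_w$ and $g_w$ for all $w$ before $v$, and hence fixes $(Pf)_v$. The variable $d_v$ is then the average of twelve independent centred samples of $g_w$. Since $f_v=(Pf)_v+d_v$,

$$
\mathbb E\,f_vd_v=\mathbb E\,d_v^2=\tfrac1{12}\,\mathbb E\operatorname{Var}_{w\sim P_{v\cdot}}(g_w)\le\tfrac1{12}\,\mathbb E\sum_wP_{vw}(g_v-g_w)^2 .
$$

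The last step holds because a variance is at most the mean squared distance from any number. By (2),

$$
\mathbb E\|f\|_*^2\le\tfrac16\,\mathbb E\|f-e\|_*^2\le\tfrac13\big(\mathbb E\|f\|_*^2+\|e\|_*^2\big).
$$

Hence $\mathbb E\|f\|_*^2\le\frac12\|e\|_*^2$.

**Iteration.** The initial error has $\|e_0\|_*\le3\Lambda^3$. By Minkowski's inequality, the error after $t$ rounds satisfies

$$
\big(\mathbb E\|e_t\|_*^2\big)^{1/2}\le3\Lambda^32^{-t/2}+11\Lambda^2\delta .
$$

With $\delta=\Lambda^{-O(1)}$ and $t=O(\log\Lambda)$ this is at most $\Lambda^{-2}/2$. So $\|e_t\|>1/\Lambda$ has probability at most $1/(2\Lambda)$.

The same bound and Chebyshev's inequality show that, except with probability $1/(2\Lambda)$, all residuals in all rounds are at most $\Lambda^{O(1)}$. We let the protocol fail otherwise. Each row then needs $O(\log\Lambda)$ bits per round. ∎

### A.2 Proof of Lemma 6

Let $G=(I-P)^{-1}$. For $\alpha>0$ let

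$$
R_\alpha=\big((1+\alpha)I-P\big)^{-1}=\sum_{i\ge0}(1+\alpha)^{-i-1}P^i .
$$

Then $0\le R_\alpha\le G$ entrywise. Every power of $\alpha R_\alpha$ is a convex combination of powers of $P$, so

$$
\|(\alpha R_\alpha)^t\|\le\Lambda\qquad\text{for all }t\ge0. \tag{3}
$$

Call a commonly known vector $h$ a *scale for $\alpha$* if $Ph\le(1+\alpha)h$ and all its entries lie in $[1/(4\Lambda),2\Lambda]$. With $H=\operatorname{diag}(h)$, the matrix $P^h=(1+\alpha)^{-1}H^{-1}PH$ has row sums at most one, and

$$R_\alpha=(1+\alpha)^{-1}H(I-P^h)^{-1}H^{-1}.$$

Given a scale, we can therefore use Lemma 5 with a fixed power of $\Lambda$ in place of $\Lambda$. It applies $R_\alpha$ to any vector of size $\Lambda^{O(1)}$ whose entries are known to the owners of the rows. The error and the failure probability can be made any fixed negative power of $\Lambda$.

The vector $\mathbf 1$ is a scale for $\alpha=\Lambda$. Suppose that we have a scale for some $\alpha\le\Lambda$. Starting from $x=0$, iterate

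$$x\leftarrow R_\alpha\big(\mathbf 1+\tfrac\alpha2x\big),$$

with error at most $\eta$ in each step. The fixed point is $x^*=R_{\alpha/2}\mathbf 1$, whose entries lie in $[1/\Lambda,\Lambda]$. By (3), the distance from $x^*$ after $t$ steps is at most $2^{-t}\Lambda^2+2\Lambda\eta$. In particular all iterates have size $\Lambda^{O(1)}$.

After $O(\log\Lambda)$ steps with $\eta=\Lambda^{-O(1)}$, we have a vector $h'$ with $\|h'-x^*\|\le1/(4\Lambda)$. Since $\|(1+\frac\alpha2)I-P\|\le2\Lambda$, it satisfies $(1+\frac\alpha2)h'-Ph'\ge\frac12\mathbf 1$. So $h'$ is a scale for $\alpha/2$.

After $O(\log\Lambda)$ halvings, $\alpha\le\Lambda^{-4}/2$. Then

$$\|Gu-R_\alpha u\|=\alpha\|R_\alpha Gu\|\le1/(2\Lambda),$$

and one more application of Lemma 5 finishes the protocol. There are $O(\log^2\Lambda)$ applications in all, and a union bound controls their failure probabilities. ∎

### A.3 Proof of Theorem 8

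Let $k=2^\kappa$. A site of level at most $\kappa$ that is contained in a block is *private*. All other sites are *public*. A private site is a *border site* if it meets the boundary of its block, and an *interior site* otherwise. At level $j\le\kappa$ a block has at most $4k/2^j$ border sites. They hold at most $4mk$ words of any one feature map.

We maintain the following invariant. Everybody knows all feature maps computed so far at the public and border sites, and player $i$ also knows them inside $B_i$. For the encoded image this takes one round.

Under the invariant, everybody knows the context of each public site. Indeed, a private site in that context either touches it from an adjacent square of side $k$, or is itself a whole block, and in both cases it is a border site. In the same way, player $i$ knows the context of each private site in $B_i$. Layers of level above $\kappa$ therefore need no communication. Let $j\le\kappa$.

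**Local layers.** The players compute their outputs and write those at the border sites. This takes one round.

**Scan layers.** Each row or column meets at most two blocks. In the first round, the owner of the first block on each line writes the output with which the scan leaves that block. In the second round the owner of the second block does the same. In a third round all border outputs are written.

**Linear NEG layers.** Write $P=P_+-P_-$, with the positive and negative parts taken entrywise. Replace the system by the one with

$$
\begin{pmatrix}P_+&P_-\\P_-&P_+\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}u\\0\end{pmatrix}.
$$

The original solution is the difference of the two halves of the new one. The new matrix is nonnegative and acyclic, and we call it $P$ again. The row sums of $G=(I-P)^{-1}$ are those of the original $(I-|P|)^{-1}$, so $\|G\|\le2^{4b}$.

Let $J$ index the states at interior sites and $Q$ the others. Eliminating $J$ gives $s_Q=P's_Q+u'$, where

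$$
P'=P_{QQ}+P_{QJ}(I-P_{JJ})^{-1}P_{JQ},\qquad u'=u_Q+P_{QJ}(I-P_{JJ})^{-1}u_J .
$$

The matrix $P'$ is nonnegative and acyclic, and $(I-P')^{-1}=G_{QQ}$. The matrices $P_{QJ}(I-P_{JJ})^{-1}$ and $(I-P_{JJ})^{-1}P_{JQ}$ sum over subsets of the paths counted by $G$, so they are bounded entrywise by $G_{QJ}$ and $G_{JQ}$. In particular $\|u'\|\le2^{5b}$.

By condition 1 of Definition 2, an interior state is wired only to states in its own block. So the rows of $(P',u')$ at public sites are public, and the at most $8mk$ rows at the border of $B_i$ are known to player $i$.

Apply Lemma 6 with $\Lambda=2^{15b}$. It takes $O(b^3)$ rounds of $O(mkb)$ bits per player. Each player then recovers the interior states of its block from $s_Q$. All original states are now known to within $2^{4b+1}/\Lambda$.

The approximations are rounded with the variables $\xi_v$ of the network, which they do not depend on. For any reals $a$ and $a'$,
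$$\Pr\big[\lfloor a+\xi\rfloor\ne\lfloor a'+\xi\rfloor\big]\le|a-a'|.$$
Hence some output is wrong with probability at most $1/\Lambda+2^{3b}\cdot2^b\cdot2^{4b+1}/\Lambda\le2^{-4b}$.

Summing over the layers proves the theorem. After a failure, the content of the messages is irrelevant. ∎

### A.4 Proof of Lemma 9

Let $K=\ln(40n)$. Write $[\mathsf X]$ for the indicator of the symbol $\mathsf X$ at $p$. Let $a$ be the output of the first cell at $p_1^-$, and $a'$ the output of the second cell at $p_2^-$. The first cell has the net inputs

$$
\begin{aligned}
&net_\omega=net_{\lambda,1}=K,\qquad net_{\lambda,2}=-K,\\
&net_{in}=K\big(-2a+3[\mathsf 1]-3[\mathsf 0]\big),\\
&net_\phi=K\big(-2a'+3[\mathsf C]+3[\mathsf V]-3[\mathsf 0]-3[\mathsf 1]\big).
\end{aligned}
$$

The second cell is obtained by exchanging the two directions, $a$ with $a'$, and $\mathsf H$ with $\mathsf V$. All states lie in $[-1,1]$.

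We show by induction over the pixels that the first state differs from $2h^p-1$ by at most $4e^{-K}$ times the column number. The symmetric claim holds for the second state. These errors are at most $0.1$. The outputs therefore have the right signs and modulus at least $\tanh(0.9)/(1+e^{-K})\ge1/2$.

By the induction hypothesis, all net inputs at $p$ have modulus at least $K$. At the symbols $\mathsf 0$ and $\mathsf 1$ this needs only $|a|,|a'|\le1$, which settles the first row and column. There are two cases.

- At $\mathsf 0$, at $\mathsf 1$, and at $\mathsf H$ with $v=1$, the forget gate is at most $e^{-K}$. The input unit is within $2e^{-2K}$ of the required value, which at $\mathsf H$ is $-\operatorname{sign}a$. The error is at most $4e^{-K}$.
- At $\mathsf C$, at $\mathsf V$, and at $\mathsf H$ with $v=0$, the forget gate and the normalised left lambda gate are at least $1-e^{-K}$. The state is within $4e^{-K}$ of the left state, and the bit is unchanged.

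This completes the induction. ∎

### A.5 Proof of Theorem 10

**(a)** Put $R=c_1Lb^3$ and $T=2R+2$. Let $k$ be the largest power of two with $2Tk\le n$, so that $k>n/(16R)$. For small enough $c$ we have $k\ge200c_1Lmb^4$.

Let $M_1,\dots,M_T$ be independent uniform matrices in $\mathbb F_2^{k\times k}$. All pixels outside the blocks are $\mathsf 0$, except for one $\mathsf 1$ directly left of the first row of $B_1$. Inside a block, number the rows by $r$ and the columns by $r'$.

- For odd $i$, pixel $(r,r')$ of $B_i$ is $\mathsf V$ if $M_i(r',r)=1$, and $\mathsf C$ otherwise.
- For even $i$, it is $\mathsf H$ if $M_i(r,r')=1$, and $\mathsf C$ otherwise.

An odd block receives a vector $x$ from the left and zeros from above, and it emits $M_ix$ downwards. An even block receives $x$ from above and zeros from the left, and it emits $M_ix$ to the right. So at the upper right pixel $p$ of $B_T$,

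$$h^p=e_1^\top M_T\cdots M_1e_1 .$$

Theorem 8 turns the network into an $(R,C)$-protocol with $C=c_1Lmkb^4\le k^2/200$. By Proposition 13, the network succeeds with probability at most

$$\tfrac12+2T2^{-k/6}+L2^{-4b}\le\tfrac12+n^{-2}.$$

**(b)** Let $k=2^\kappa$ be the least power of two with $k\ge\sqrt{nm}$, and divide the image into squares of side $k$. Select at most $m$ rows in every square. A site of level $j\le\kappa$ contains at most $m2^j$ selected pixels. So $\kappa$ local layers carry the selected pixels up to level $\kappa$. After $\lceil k/m\rceil$ repetitions, every square has all its pixels in its context.

The $2k$ bits that leave a square fit into its $mk$ words. So $2n/k$ local layers of level $\kappa$ compute these bits, one antidiagonal of squares at a time. Each square can then determine $h^p$ for all its pixels, and these values are carried down $m$ rows at a time.

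The depth is $O(\kappa\lceil k/m\rceil+n/k)=O(\sqrt{n/m}\,\log n)$. ∎

### A.6 Proof of Theorem 12

We first realise any $U\in O(k)$ in a block, by the triangular array of Reck et al. (1994). Let a vector enter from the left and zeros from above. Pixels above the diagonal of the block have the identity gate. The diagonal pixel $(r,r)$ has a gate $\left(\begin{smallmatrix}0&1\\\pm1&0\end{smallmatrix}\right)$, which turns coordinate $r$ downwards. Each pixel $(r',r)$ with $r'>r$ rotates the coordinates $r$ and $r'$.

The block emits zeros to the right. Downwards it applies $W_k\cdots W_1$, where $W_r$ consists of a sign on coordinate $r$ followed by rotations in the planes $(r,r+1),\dots,(r,k)$. By spherical coordinates, the first row of $W_1$ can be any unit vector. We choose it to be the first row of $U$. Then $UW_1^{-1}$ fixes the first coordinate, and induction realises $U$. The transposed array maps the upper side of a block to its right side.

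Choose $R$, $T$ and $k$ as in A.5. Fill the blocks with independent Haar matrices $U_1,\dots,U_T\in O(k)$, alternating between the two arrays. All other gates are the identity. The only nonzero inputs are the coordinates of a standard Gaussian vector $x_0\in\mathbb R^k$, added to the $h$-states directly left of $B_1$. Let $S$ be the right column of $B_T$. The $h$-states on $S$ form the vector $x_T=U_T\cdots U_1x_0$, and $\mathbb E\|x_T\|_2^2=k=|S|$.

Project the vector of answers on $S$ onto the Euclidean ball of radius $\|x_0\|_2$. This does not increase its error, and it bounds the squared error by $4\|x_0\|_2^2$. For every image, the protocol of Theorem 8 finds the projected vector except with probability $n^{-3}$. We project the output of the protocol in any case. Proposition 14 with $C=c_1Lmkb^4$ now gives

$$
\mathbb E\sum_{p\in S}(a^p-h^p)^2\ge k-12T\sqrt C\ln(2T)-4kn^{-3}.
$$

Since $T\le4c_1Lb^3$ and $\ln(2T)\le b$, the square of the middle term is $O(L^3mb^{12}k)$. Also $k>n/(16c_1Lb^3)$. For small enough $c$, both subtracted terms are therefore at most $k/200$. ∎

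## Appendix B. Theory of Matrix Chains

Let the inputs of the players be independent, and fix the shared randomness. We use three standard facts.

**(P1)** Condition on the first $t$ rounds and on any of the messages of round $t+1$. The inputs remain independent. Input $i$ has its original law restricted to the set $A_i$ of values that produce the observed messages of player $i$.

**(P2)** When the other inputs are fixed, the possible sets $A_i$ form a partition with at most $2^C$ parts. Hence $\mathbb E\ln(1/\Pr A_i)\le C$, and $\Pr A_i<2^{-2C}$ happens with probability at most $2^{-C}$.

**(P3)** Let $\mathcal F_t$ consist of the first $t$ rounds and the inputs of players $1,\dots,t$. Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$ and the round-$t$ messages of the players after $t$. Then $\mathcal F_t$ is generated by $\mathcal G_t$ and input $t$. By (P1), inputs $t$ and $t+1$ are independent given $\mathcal G_t$. Input $t$ then has the same law as given $\mathcal F_{t-1}$, and input $t+1$ has the same law as given $\mathcal F_t$.

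### B.1 Chains over the Binary Field

**Proposition 13.** *Let $k\ge50$ and $T=2R+2$, and let player $i$ hold an independent uniform $M_i\in\mathbb F_2^{k\times k}$. An $(R,k^2/200)$-protocol outputs $e_1^\top M_T\cdots M_1e_1$ with probability at most $\frac12+2T2^{-k/6}$.*

*Proof.* We begin with one multiplication. Let $\mu$ be a distribution on $\mathbb F_2^k$, and let $X$ be the set of its points of mass at most $2^{-2k/3}$. For each $x$ let $S_x$ be a set of at most $2^{2k/3}$ vectors. Put

$$Z(M)=\mu\{x\in X:Mx\in S_x\},\qquad r=\lceil k/3\rceil .$$

For uniform $M$, draw $r$ independent samples from $\mu$ and reveal them one at a time, together with their images. Each sample lies both in $X$ and in the span of the earlier ones with probability at most $2^{r-1-2k/3}\le2^{-k/3}$. If it is outside that span, its image is uniform and lies in the corresponding set $S_x$ with probability at most $2^{-k/3}$. Thus $\mathbb EZ^r\le(2^{1-k/3})^r$.

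If instead $M$ is uniform on a set of density at least $2^{-k^2/100}$, Jensen's inequality gives

$$
\mathbb EZ\le\big(2^{k^2/100}\big)^{1/r}\,2^{1-k/3}\le2^{1-k/4}. \tag{4}
$$

Now let $x_t=M_t\cdots M_1e_1$. Call $x_{t+1}$ *heavy* if the value it takes has conditional probability above $2^{-2k/3}$ given $\mathcal F_t$. Let $q_t$ be the probability of this event. Then $q_0=0$.

For $t\ge1$, condition on $\mathcal G_t$. By (P3), $x_t$ has the law $\mu$ that it has given $\mathcal F_{t-1}$, and it is independent of $M_{t+1}$. The heavy values of $x_{t+1}$ form a set $S_{x_t}$ of size at most $2^{2k/3}$, determined by $\mathcal G_t$ and $x_t$. By (P2) and (4),

$$q_t\le q_{t-1}+2^{-k^2/200}+2^{1-k/4}.$$

Hence $q_R\le3R2^{-k/4}$. The same argument, with the players in reverse order, applies to $y=M_{R+2}^\top\cdots M_T^\top e_1$.

Finally, condition on the whole blackboard and on all matrices except $M_{R+1}$ and $M_{R+2}$. By (P1), $x_{R+1}$ and $y$ are independent and have the conditional laws just analysed. The required bit is $\langle x_{R+1},y\rangle$.

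After removing the heavy values, each of the two laws has Euclidean norm at most $2^{-k/3}$. The matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has spectral norm $2^{k/2}$. So the remaining values contribute at most $2^{-k/6}$ to the bias, as in Chor and Goldreich (1988). The expected absolute bias is at most $6R2^{-k/4}+2^{-k/6}$, which proves the claim. ∎

### B.2 Orthogonal Chains

**Proposition 14.** *Let $T\ge2$ and $C\ge1$, and let player $i$ hold an independent Haar matrix $U_i\in O(k)$. Let $x_0$ be an independent standard Gaussian vector known to everybody, and put $x_T=U_T\cdots U_1x_0$. The output $\hat x$ of every $(T-1,C)$-protocol satisfies*

$$\mathbb E\|\hat x-x_T\|_2^2\ge k-12\,T\sqrt C\,\ln(2T).$$

*Proof.* Let $\gamma$ be the standard Gaussian measure, and let $D(\mu)$ be the relative entropy of $\mu$ with respect to $\gamma$. We use the Donsker–Varadhan inequality

$$
\mathbb E_\mu F\le D(\mu)+\ln\mathbb E_\gamma e^F. \tag{5}
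$$

For linear $F$ it shows that the mean of $\mu$ has squared norm at most $2D(\mu)$. Put $r=\rho^2=1-1/(2T)$.

**One multiplication.** Let $\nu$ be Haar measure conditioned on a set of measure $e^{-d}$. Let $K_z$ be the law of $\rho Uz+\sqrt{1-\rho^2}\,g$, where $U\sim\nu$ and $g\sim\gamma$ are independent. We claim that for every distribution $\mu$ and every integer $\lambda\ge1$,

$$
\mathbb E_{z\sim\mu}D(K_z)\le D(\mu)+\frac d\lambda+\lambda\ln(2T). \tag{6}
$$

The density of $K_z$ with respect to $\gamma$ is $f_z(y)=\mathbb E_U\mathcal M_\rho(Uz,y)$, with the Mehler kernel

$$
\mathcal M_\rho(x,y)=(1-\rho^2)^{-k/2}\exp\left(-\frac{\rho^2\|x\|_2^2-2\rho\langle x,y\rangle+\rho^2\|y\|_2^2}{2(1-\rho^2)}\right).
$$

Let $U'$ be an independent copy of $U$. Jensen's inequality and the semigroup property of the kernel give

$$e^{D(K_z)}\le\int f_z^2\,d\gamma=\mathbb E\,\mathcal M_r(Uz,U'z).$$

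Put $W=U^\top U'$. Multiplying $\mathcal M_r(Uz,U'z)$ by the Gaussian density produces the exponent $-\|(I-rW)z\|_2^2/(2(1-r^2))$. Integrating over $z$ therefore yields

$$
\mathbb E_{z\sim\gamma}\,e^{D(K_z)}\le\mathbb E\det(I-rW)^{-1}. \tag{7}
$$

By Molien's formula, the Haar average of $\det(I-rW)^{-\lambda}$ equals $\sum_jr^j\dim\mathcal I_j$. Here $\mathcal I_j$ is the space of $O(k)$-invariant homogeneous polynomials of degree $j$ in $\lambda$ vectors. The first fundamental theorem for $O(k)$ (Weyl, 1939) states that these invariants are generated by the $\lambda(\lambda+1)/2$ inner products of the vectors. So the average is at most $(1-r^2)^{-\lambda(\lambda+1)/2}$.

The law of $W$ has density at most $e^d$ with respect to Haar measure. By Jensen's inequality, the right side of (7) is at most

$$e^{d/\lambda}(1-r^2)^{-(\lambda+1)/2}\le e^{d/\lambda}(2T)^\lambda .$$

Now (5) with $F(z)=D(K_z)$ proves (6).

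**The chain.** For the analysis, let $g_1,\dots,g_T$ be independent standard Gaussian vectors. Define

$$z_0=x_0,\qquad z_t=\rho U_tz_{t-1}+\sqrt{1-\rho^2}\,g_t .$$

Regard $g_t$ as a part of input $t$ that the protocol does not use, and include $x_0$ in every $\mathcal F_t$. Let $\Delta_t$ be the expected value of $D$ for the law of $z_{t+1}$ given $\mathcal F_t$. Take $\lambda=\lceil\sqrt C\rceil$.

Inequality (6) with $\mu=\gamma$ and $d=0$ gives $\Delta_0\le\lambda\ln(2T)$. For $t\ge1$, condition on $\mathcal G_t$. By (P3) we may apply (6), with $\mu$ the law of $z_t$ given $\mathcal F_{t-1}$ and $\nu$ the conditional law of $U_{t+1}$. By (P2),

$$\Delta_t\le\Delta_{t-1}+C/\lambda+\lambda\ln(2T).$$

Hence $\Delta_{T-1}\le3T\sqrt C\ln(2T)$.

Let $\Pi$ consist of the blackboard and $x_0$. It is independent of the $g_t$, so $\mathbb E[z_T\mid\Pi]=\rho^T\,\mathbb E[x_T\mid\Pi]$. Moreover $\rho^{2T}\ge1/2$, and $\Pi$ is part of $\mathcal F_{T-1}$. Therefore

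$$
\mathbb E\big\|\mathbb E[x_T\mid\Pi]\big\|_2^2\le2\,\mathbb E\big\|\mathbb E[z_T\mid\mathcal F_{T-1}]\big\|_2^2\le4\Delta_{T-1}.
$$

The least mean squared error of a function of $\Pi$ is $k-\mathbb E\|\mathbb E[x_T\mid\Pi]\|_2^2$. This proves the claim. ∎

## References

A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford (2019). Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*.

B. Chor and O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

A. Graves, S. Fernández and J. Schmidhuber (2007). Multi-dimensional recurrent neural networks. *ICANN*.

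R. Grazzi, J. Siems, A. Zela, J. K. H. Franke, F. Hutter and M. Pontil (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.

J. H. Halton (1962). Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society* 58.

M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra (2020). Topology dependent bounds for FAQs. arXiv:2003.05575.

G. Leifert, T. Strauß, T. Grüning, W. Wustlich and R. Labahn (2016). Cells in multidimensional recurrent neural networks. *Journal of Machine Learning Research* 17. arXiv:1412.2620.

S. Liu, S. De Mello, J. Gu, G. Zhong, M.-H. Yang and J. Kautz (2017). Learning affinity via spatial propagation networks. *NeurIPS*.

W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal (2026). Why are linear RNNs more parallelizable? *ICML*. arXiv:2603.03612.

W. Merrill, J. Petty and A. Sabharwal (2024). The illusion of state in state-space models. *ICML*.

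B. Moysset and R. Messina (2019). Are 2D-LSTM really dead for offline text recognition? *International Journal on Document Analysis and Recognition* 22. arXiv:1811.10899.

N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

K. Pöppel, R. Freinschlag, T. Schmied, W. Lin and S. Hochreiter (2025). pLSTM: parallelizable linear source transition mark networks. arXiv:2506.11997.

J. Puigcerver (2017). Are multidimensional recurrent layers really necessary for handwritten text recognition? *ICDAR*.

M. Reck, A. Zeilinger, H. J. Bernstein and P. Bertani (1994). Experimental realization of any discrete unitary operator. *Physical Review Letters* 73.

C. Sanford, D. Hsu and M. Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.

A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

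H. Weyl (1939). *The Classical Groups: Their Invariants and Representations*. Princeton University Press.

N. Zubić, Q. Li, Y. Wang and D. Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
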